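# How Deep Must You Go? The Circuit Complexity of the Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Hierarchy Model (Cagnetta et al., 2024) is a random context-free grammar that is conjectured to separate deep from shallow networks. Ren et al. (2026) proved that deep networks can learn it. We prove a lower bound against networks of every constant depth.

Fix a sufficiently large vocabulary and any number $m\ge2$ of rules per symbol. We show that, for almost every grammar, classifying a random sentence noticeably better than chance is $\mathsf{NC}^1$-complete. Polynomial-size ReLU networks and log-precision Transformers of constant depth therefore fail on this task unless $\mathsf{TC}^0=\mathsf{NC}^1$. The assumption cannot be removed without separating these classes.

The proof shows that every Boolean formula of depth proportional to the height of the grammar can be embedded in its sentences, while essentially preserving their distribution. We also find a sharp threshold. When the language has rate above $2/3$, a number of levels independent of the vocabulary size suffices to simulate a gate. Below $2/3$, no such number does.

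## 1 Introduction

A common explanation for the success of deep learning is that data are hierarchical, and that undoing a hierarchy takes many layers. Classical depth separations (Eldan and Shamir, 2016; Telgarsky, 2016) support this view with target functions designed for the purpose. They do not say whether a *typical* hierarchy needs depth.

Cagnetta et al. (2024) introduced the Random Hierarchy Model (RHM) to study this question. A class label is expanded through $L$ levels of random production rules into a sentence of $d=s^L$ tokens. Each of the $v$ symbols has $m$ possible expansions of length $s$. In their experiments, deep networks learn the label from a number of examples polynomial in $d$, while two-layer networks need exponentially many. This led to the conjecture that the RHM separates deep and shallow networks. Ren et al. (2026) proved its positive half: an $L$-layer convolutional network can be trained efficiently on any non-degenerate instance.

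The negative half is harder to approach with standard tools. The rules have no algebraic structure. The valid sentences generally form an exponentially small subset of all strings, so the tokens are strongly dependent. A lower bound must also hold on average over these sentences. This leaves two questions.

1. ***Can*** a polynomial-size network of some fixed depth, such as three or one hundred, classify sentences from a typical grammar as the hierarchy grows?
2. ***What*** property of random rules would prevent it, and for which parameters do they have this property?

**Our Contributions.** We show that a random grammar is *universal*. For any Boolean formula $F$ of depth at most $cL$, there is a randomized map from inputs $z$ to sentences with two properties. Each token depends on at most one bit of $z$. For every fixed $z$, the sentence is distributed almost exactly as a fresh sample from a class determined by $F(z)$. A classifier with a small advantage on random sentences can then evaluate $F$ on every input.

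The relevant parameter is the *rate* $\rho=\log m/((s-1)\log v)$, which lies in $[0,1]$. Our **main contributions** are the following.

1. For every $s\ge 2$, every $v\ge v_0(s)$ and **every** admissible $m\ge2$, polynomial-size threshold circuits of constant depth can beat chance by $3/d$ **if and only if** $\mathsf{TC}^0=\mathsf{NC}^1$ (Theorem 5.2).
2. At rate $\rho\ge 2/3+\varepsilon$, a typical grammar embeds all formulas of depth $\lfloor\varepsilon L/4\rfloor$, **uniformly in the vocabulary size** (Theorem 3.1). The constant $2/3$ is **sharp** (Theorem 3.3).
3. **Unconditionally**, classifiers with small communication complexity, such as small one-layer Transformers, have accuracy close to chance (Corollary 5.3).

These results concern what a network can represent, so they hold for every training algorithm and any amount of data. They do not determine the sample complexity of superpolynomially wide networks.

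## 2 Preliminaries and Setup

**Notations.** We write $[v]=\{0,\dots,v-1\}$ and call an element of $[v]^s$ a *patch*. We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure and $\mathrm{TV}$ for total variation distance. A *formula* is a binary tree with variables at its leaves and arbitrary two-input Boolean gates at its internal nodes.

**Setup.** Fix $s,v\ge2$ and $1\le m\le v^{s-1}$. A *table* is an injection $R:[v]\times[m]\to[v]^s$. An RHM *grammar* consists of $L$ independent, uniformly random tables, one for each level of the complete $s$-ary tree of height $L$.

To generate a sentence, place a symbol at the root. Every internal node, holding a symbol $a$, independently draws a uniform $j\in[m]$ and gives its children the patch $R(a,j)$, where $R$ is the table of its level. Let $\mu_a$ be the law of the $d=s^L$ leaves when the root is $a$. With $q$ classes, $2\le q\le v$, a classifier $h:[v]^d\to[q]$ has accuracy
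$$\operatorname{acc}(h)=\frac1q\sum_{a\in[q]}\mu_a\{x:h(x)=a\}.$$

A *block* is a sequence of consecutive tables. We write $P_a$ for the law of the string that a block generates from the symbol $a$. A string is *valid* if it lies in the support of some $P_a$. Since tables are injective, this $a$ is unique, and we call it the *root* of the string.

**Connection between Networks and Circuits.** Tokens are one-hot encoded, and all circuit classes are non-uniform. The class $\mathsf{NC}^1$ consists of the functions with formulas of logarithmic depth. The class $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ consists of those with threshold circuits of constant depth and polynomial size. The inclusion is widely believed to be strict.

Iterated addition, multiplication and comparison are in $\mathsf{TC}^0$ (Chandra et al., 1984). Hence so are ReLU networks of constant depth and polynomial size whose fixed-point weights have polynomially many bits. The same holds for log-precision Transformers of constant depth, in the model of Merrill and Sabharwal (2023).

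**Definition 2.1 (Universality).** A *projection* is a map $\pi:\{0,1\}^n\to[v]^d$ in which every output token depends on at most one input bit. A grammar *$\delta$-embeds* $F:\{0,1\}^n\to\{0,1\}$ if, for all $a_0,a_1\in[v]$, there is a random projection $\pi$ with
$$\mathrm{TV}\big(\mathrm{law}(\pi(z)),\,\mu_{a_{F(z)}}\big)\le\delta\qquad\text{for every }z\in\{0,1\}^n.$$
It is *$(D,\delta)$-universal* if it $\delta$-embeds every formula of depth at most $D$.

We derive universality from a property of short blocks.

**Definition 2.2 (Splitting).** A *square* is a family $(x^\omega)_{\omega\in\{0,1\}^2}$ of four strings of equal length. It is *split* if each coordinate, viewed as a function of $\omega$, depends only on $\omega_1$ or only on $\omega_2$. A block is *$\eta$-splitting* if, for every tuple of symbols $M=(M_\omega)_{\omega\in\{0,1\}^2}$, there is a random square $(X^\omega)$ such that $X^\omega\sim P_{M_\omega}$ for each $\omega$ and the square is split with probability at least $1-\eta$.

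Every block is $1$-splitting. The next proof carries a symbolic expression down the tree until it has simplified to a single variable. This strategy is due to Moitra, Mossel and Sandon (2020), who used it with products in a group.

**Proposition 2.3 (Composition).** Partition a grammar into consecutive blocks, and suppose that block $i$ is $\eta_i$-splitting. Let $\xi_i$ be independent $\mathrm{Bernoulli}(1-\eta_i)$ variables. Then, for every $D$, the grammar is $(D,\delta)$-universal with
$$\delta=d\cdot\Pr\Big[\sum_i\xi_i<D\Big].$$

*Proof.* Assume $\delta<1$, and fix $F,a_0,a_1$. For a formula $g$, let $g^1,g^2$ be the two subformulas feeding its top gate. If $g$ is a variable, set $g^1=g^2=g$. In both cases, the value of $g$ is a function of the values of $g^1$ and $g^2$.

We assign a state $(g,M)$ to each node on a block boundary. The state means that on input $z$ the node holds the symbol $M_{\omega(z)}$, where $\omega(z)=(g^1(z),g^2(z))$. The root gets $g=F$ and the tuple that makes its symbol $a_{F(z)}$.

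At a node with state $(g,M)$, draw the square $(X^\omega)$ of Definition 2.2 for the block below it, using fresh randomness. On input $z$, the nodes at the bottom of this block hold $X^{\omega(z)}$. Their states are as follows.

- If the square is split, each of them holds a function of $g^i(z)$ for one $i\in\{1,2\}$. It gets a state with formula $g^i$.
- Otherwise, the $k$th node gets the state $(g,(X^\omega_k)_\omega)$.

Fix $z$ and condition on all draws above a block boundary. The strings below distinct boundary nodes are then independent, and a node holding $a$ produces a string with law $P_a$. By induction, the leaves have law exactly $\mu_{a_{F(z)}}$.

Along a fixed path, the square in block $i$ is split with conditional probability at least $1-\eta_i$. The number of split squares therefore stochastically dominates $\sum_i\xi_i$. After $D$ split squares, the formula in the state is a variable. By a union bound over the $d$ paths, the map from $z$ to the leaves is a projection with probability at least $1-\delta$. Conditioning on this event changes each law by at most $\delta$ in total variation. ∎

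## 3 Dense Grammars

We first treat grammars of high rate. For large $v$, this includes $m=v^{s-1}$, the case in which Cagnetta et al. (2024) measured the failure of shallow networks. It also includes any constant fraction of that number of rules.

### 3.1 Above Rate 2/3, Typical Levels Simulate a Gate

**Theorem 3.1 (Universality of Dense Grammars).** For every $s\ge2$ and $\varepsilon\in(0,1/3]$ there is $v_0(s,\varepsilon)$ such that the following holds for all $v\ge v_0(s,\varepsilon)$, all $m$ with $\rho\ge2/3+\varepsilon$, and all $L$. With probability at least $1-1/d$, the grammar is $(\lfloor\varepsilon L/4\rfloor,\,1/d)$-universal.

The main step concerns a single block, whose height does not depend on $v$.

**Proposition 3.2.** Fix $s\ge2$, $\varepsilon\in(0,1/3]$ and $\eta>0$, and let $r=\lceil4/(3\varepsilon)\rceil+1$. For all sufficiently large $v$ and all $m$ with $\rho\ge2/3+\varepsilon$, a random block of height $r$ is $\eta$-splitting with probability at least $1-\eta$.

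*Proof sketch.* Take a uniformly random split square and condition on its four strings being valid. Reveal one string completely. The other three then have at least $\frac13\log v$ of entropy per leaf and per string. Going up one level multiplies this entropy by $s$, while validity costs $(s-1)(1-\rho)\log v$. When $\rho>2/3$ the gain exceeds the cost, so the other three roots soon become uniform and independent of the revealed string. Conditioning on all four roots gives the required coupling for most tuples, and one more level gives it for all tuples. The full proof is in Appendix B.

*Proof of Theorem 3.1.* Let $N=\lfloor L/r\rfloor$ and $D=\lfloor\varepsilon L/4\rfloor$. Since $r\le2/\varepsilon$, we have $D\le N/2$. The case $D=0$ is immediate from Proposition 2.3, so assume $N\ge1$. Then $d\le s^{2rN}$.

Set $\eta=s^{-12r}/8$, and take $v$ large enough for Proposition 3.2. Cut the grammar into $N$ blocks of height $r$ and a remainder. Put $\eta_i=\eta$ for the full blocks that are $\eta$-splitting, and $\eta_i=1$ for the others. Averaged over the grammar, the variables $\xi_i$ of the full blocks are independent, and each is zero with probability at most $2\eta$. Therefore
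$$\mathbb E\,\delta\le d\,2^N(2\eta)^{N/2}=d\,s^{-6rN}\le d^{-2}.$$
Markov's inequality gives $\Pr[\delta>1/d]\le1/d$. ∎

### 3.2 Below Rate 2/3, They Cannot

**Theorem 3.3 (Sharpness).** If $\rho\le2/3-\varepsilon$, then the probability that the grammar $\frac18$-embeds the AND of two bits is at most $19\cdot3^s\,d\,v^{-3\varepsilon(s-1)}$.

*Proof sketch.* Fix a random sentence and consider the valid split squares that have it as a corner. A first-moment calculation shows, level by level, that a node which depends on both bits takes four distinct values. An AND gate would require the root to depend on both bits and take only two values. The full proof is in Appendix C.

To compare the two theorems, fix $L$ and let $v\to\infty$. Above rate $2/3$, the grammar embeds all formulas of depth proportional to $L$. Below it, the grammar does not embed a single AND gate.

## 4 Sparse Grammars

Theorem 3.3 leaves room for universality when $v$ is fixed and $L$ grows. In this limit, every finite sequence of tables occurs with positive frequency. Each occurrence acts on all paths at once, because a table is shared across its level. It is therefore enough to find one sequence that splits perfectly.

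**Proposition 4.1.** There is an absolute constant $v_1$ such that a $0$-splitting block exists whenever $v\ge v_1$, $s\ge2$, $m\ge2$ and $\rho\le3/4$.

*Proof sketch.* The first tables deal the bits of a symbol out to its descendants, until each node has only one bit $b$ that depends on $\omega$. The last table writes $b=uw+y+y'$ over a small ring. It sends $(u,y)$ to one child and $(w,y')$ to another. A standard randomized encoding makes the first pair depend only on $\omega_1$ and the second only on $\omega_2$. The full proof is in Appendix D.

**Theorem 4.2 (Universality of Sparse Grammars).** Under the assumptions of Proposition 4.1, there is $c=c(v,m,s)>0$ such that, for every $L$, the grammar is $(\lfloor cL\rfloor,0)$-universal with probability at least $1-e^{-cL}$.

*Proof.* Let $r$ be the height of the block from Proposition 4.1, and let $p>0$ be the probability that $r$ random tables equal it. Set $c=p/(16r)$. If $L<r$, then $\lfloor cL\rfloor=0$ and the claim is immediate. Otherwise the grammar contains $N\ge L/(2r)$ disjoint blocks of height $r$. By the Chernoff bound, at least $pN/2\ge cL$ of them are $0$-splitting, except with probability $e^{-pN/8}\le e^{-cL}$. Proposition 2.3 then applies with $\delta=0$. ∎

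The constant $c$ obtained here is extremely small. By Theorem 3.3, some dependence on $v$ is unavoidable below rate $2/3$.

## 5 Consequences for Networks

**Lemma 5.1.** Suppose that the grammar is $(D,\delta)$-universal and that $\operatorname{acc}(h)\ge1/q+2\delta+\gamma$ with $\gamma>0$. For every formula $F$ of depth at most $D$, there are a class $a$, a number $\theta\in[0,1]$ and a random projection $\pi$ such that
$$(2F(z)-1)\big(\Pr[h(\pi(z))=a]-\theta\big)\ge\gamma/2\qquad\text{for every }z.$$

*Proof.* Since $\sum_{a\in[q]}\mu_0\{h=a\}=1$, some class $a$ satisfies $\mu_a\{h=a\}-\mu_0\{h=a\}\ge2\delta+\gamma$. Let $\theta$ be the midpoint of these two probabilities, and embed $F$ with $a_0=0$ and $a_1=a$. ∎

### 5.1 Constant Depth Cannot Beat Chance

**Theorem 5.2 (Main Theorem).** For every $s\ge2$ there is $v_0(s)$ with the following property. Fix $v\ge v_0(s)$, $2\le m\le v^{s-1}$ and $2\le q\le v$, and draw an RHM grammar for each $L$. Almost surely, the following are equivalent.

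(a) Threshold circuits of constant depth and size $\mathrm{poly}(d)$ have accuracy at least $1/q+3/d$ for all large $L$.

(b) Such circuits have accuracy $1$ for all $L$.

(c) $\mathsf{TC}^0=\mathsf{NC}^1$.

*Proof.* Inverting a table takes a circuit of constant size, so the root of a valid sentence is computed by formulas of depth $O(L)=O(\log d)$. Thus (c) implies (b), and clearly (b) implies (a).

Assume (a). Apply Theorem 3.1 with $\varepsilon=1/12$ if $\rho\ge3/4$, and Theorem 4.2 otherwise. The failure probabilities are summable in $L$. By the Borel–Cantelli lemma, there is $c\in(0,1)$ such that almost surely the grammar is $(\lfloor cL\rfloor,1/d)$-universal for all large $L$.

Let $F$ be a formula of depth at most $\lfloor cL\rfloor$. It has $n\le d$ variables. Apply Lemma 5.1 with $\gamma=1/d$, and draw $K=2(n+1)d^2$ independent projections $\pi_1,\dots,\pi_K$. By Hoeffding's inequality, for each $z$ the identity
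$$F(z)=\mathbf 1\Big[\frac1K\sum_{k=1}^K\mathbf 1[h(\pi_k(z))=a]\ge\theta\Big]$$
fails with probability at most $e^{-(n+1)}<2^{-n}$. Some choice of the projections therefore works for all $z$.

Each one-hot bit of $\pi_k(z)$ is a constant or a literal. Hence a circuit of depth $t$ and size $S$ for $h$ yields a circuit of depth $t+1$ and size $O(d^3S)$ for $F$. For a formula of depth $O(\log n)$ we can take $L=O(\log n)$, so that $d=\mathrm{poly}(n)$. This proves (c). ∎

**Growing vocabularies.** The constants in Theorem 3.1 do not depend on $v$. At rate at least $2/3+\varepsilon$, the same proof shows that (a) implies (c) even if $v,m,q$ vary with $L$, provided that $v_0(s,\varepsilon)\le v\le\mathrm{poly}(d)$.

**Growing depth.** For fixed $v$, a block of $\lfloor\log_sL\rfloor$ levels can be inverted by a lookup table of size $\mathrm{poly}(d)$. Depth $O(L/\log L)$ therefore suffices. By the proof above, beating chance by $3/d$ at depth $o(L/\log L)$ would give all of $\mathsf{NC}^1$ polynomial-size threshold circuits of depth $o(\log n/\log\log n)$.

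**The excluded parameters.** Some restriction on $m$ and $v$ is needed. If $m=1$, each class contains a single sentence. If $v=m=2$, the patches of the two symbols form disjoint affine lines over $\mathbb F_2$, which an affine function separates. The label is then a parity or its negation, and lies in $\mathsf{TC}^0$.

### 5.2 Narrow Bottlenecks Cannot Beat Chance

Say that $h$ has *communication cost* at most $k$ if, for every division of the token positions between two players, they can compute $h$ by a deterministic protocol that exchanges at most $k$ bits, including the answer.

**Corollary 5.3.** If the grammar is $(D,\delta)$-universal with $D\ge1$ and $h$ has communication cost at most $k$, then
$$\operatorname{acc}(h)\le\frac1q+2\delta+2^{\,k+2-2^{D-2}}.$$

*Proof.* Assume that $\gamma=\operatorname{acc}(h)-1/q-2\delta$ is positive. Let $F$ be the inner product modulo $2$ of two vectors of length $N=2^{D-1}$, which is a formula of depth $D$. For every projection $\pi$, the set $\{z:h(\pi(z))=a\}$ is a disjoint union of at most $2^k$ combinatorial rectangles. Lindsey's lemma (see Chor and Goldreich, 1988) states that $|\mathbb E_z[(2F(z)-1)\mathbf 1_A(z)]|\le2^{-N/2}$ for every rectangle $A$, where $z$ is uniform. Averaging Lemma 5.1 over $z$ gives $\gamma/2\le(2^k+1)2^{-N/2}$. ∎

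In Theorems 3.1 and 4.2 we have $2^D=d^{\Omega(1)}$. A network of any depth whose first layer has $w$ neurons with $b$-bit fixed-point weights has cost $O(w(b+\log d)+\log q)$, since one player can send its partial sums. For fixed $q$, it needs $wb\ge d^{\Omega(1)}$ to beat chance by $3/d$. The standard protocol for a one-layer Transformer (Sanford et al., 2023; Peng et al., 2024) gives the same bound on the product of its number of heads, dimension and precision. For fixed $v$, a deep convolutional network represents the label exactly with $O(\log d)$ parameters.

## 6 Additional Related Works

**Inference on Trees.** The closest earlier result is that of Moitra, Mossel and Sandon (2020). They use Barrington's theorem to design a broadcast process with 16 labels whose root is $\mathsf{NC}^1$-hard to detect. They conjecture that such hardness is typical below the Kesten–Stigum bound. Our results establish it for randomly drawn rules in the RHM, where siblings are generated jointly and no group structure is given. Koehler and Mossel (2022) and Huang and Mossel (2024) prove lower bounds against low-degree polynomials for broadcast processes. Li and Mossel (2025) study the noise sensitivity of hierarchical functions of independent inputs. Mossel (2016) proposed generative models on trees as a setting for depth separation.

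**Depth and Parsing.** Worst-case $\mathsf{NC}^1$-hardness of particular context-free languages is classical (Buss, 1987). Jerad et al. (2026) and Nandakumar et al. (2026) construct Transformers for grammars using depth that grows with the input or with the grammar. Krishnan and Mossel (2026) and Safran (2026) prove depth separations for ReLU networks on specially constructed targets.

**Projections and Randomized Encodings.** Random projections that preserve an input distribution are central to the average-case depth hierarchy of Håstad et al. (2017). In cryptographic terms, Definition 2.1 asks for a decomposable randomized encoding (Feige et al., 1994; Applebaum et al., 2011) whose output distributions are prescribed by the grammar.

## 7 Conclusion

A typical random hierarchy contains every formula of comparable depth, in a way that preserves the distribution of its sentences. For every large fixed vocabulary and every $m\ge2$, the statement that the RHM defeats all polynomial-size threshold networks of constant depth is equivalent to $\mathsf{TC}^0\ne\mathsf{NC}^1$. Above rate $2/3$, the hardness is produced by typical levels, with constants independent of the vocabulary.

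**Future Work.** Our proofs require a large vocabulary, and we have not classified the small ones. Theorem 3.3 is a barrier for projections and does not give an algorithm. It remains open whether grammars of rate below $2/3$ are hard for constant depth when the vocabulary grows polynomially with the sentence length.

## Appendix A. Facts about Random Tables

Let $f=m/v^{s-1}$. This is the probability that a given patch is valid for a random table. Write $\mathrm{par}(c)$ for the root of a valid patch $c$. An equation $\mathrm{par}(c)=a$ is understood to include the validity of $c$.

Fix a patch $c^0$. Let $\Pr^0$ and $\mathbb E^0$ refer to a random table conditioned on $c^0$ being valid. A random table can be generated by matching the $v^s$ patches uniformly to $v^s$ slots, of which $m$ belong to each symbol and the rest are unused. Reveal the slots of the patches one at a time. For distinct patches $c^1,\dots,c^k$ different from $c^0$, and any symbols $a_1,\dots,a_k$, this gives
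$$\Pr\nolimits^0[c^1,\dots,c^k\text{ are valid}]=\prod_{i=1}^k\frac{vm-i}{v^s-i}\le f^k,\tag{A.1}$$
$$\Pr\nolimits^0[\mathrm{par}(c^i)=a_i\text{ for all }i]\le\Big(\frac m{v^s-k}\Big)^k.\tag{A.2}$$
For $k\le6$ and $v\to\infty$, the product in (A.1) is $(1-o(1))f^k$, and the bound in (A.2) is $(1+o(1))(f/v)^k$.

Number the tables $R_1,R_2,\dots$ from the bottom. Let $\bar P_h$ be the law of the string generated by the lowest $h$ tables from a uniform root. Such a tree has $n_h=(s^h-1)/(s-1)$ internal nodes, and each valid string has exactly one derivation. Hence
$$\bar P_h(x)=v^{-1}m^{-n_h}\,\mathbf 1[x\text{ valid}]=v^{-s^h}f^{-n_h}\,\mathbf 1[x\text{ valid}].$$
Write $x=(x_1,\dots,x_s)$ for the substrings below the children of the root. When these are valid, let $c^0$ be the patch formed by their roots. Then $\bar P_h(x)=f^{-1}\mathbf 1[c^0\text{ valid}]\prod_i\bar P_{h-1}(x_i)$. Consequently, with the lower tables fixed, every nonnegative function $\Phi$ satisfies
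$$\mathbb E_{R_h}\,\mathbb E_{x\sim\bar P_h}\,\Phi(x,R_h)=\mathbb E_{x_1,\dots,x_s\overset{\text{iid}}{\sim}\bar P_{h-1}}\,\mathbb E^0\,\Phi(x,R_h).\tag{A.3}$$

## Appendix B. Dense Blocks Are Splitting

We prove Proposition 3.2. Throughout, $s$ and $\varepsilon$ are fixed and $v\to\infty$. All estimates are uniform over $m$ with $\rho\ge2/3+\varepsilon$. This assumption says that $f\ge v^{-(s-1)(1/3-\varepsilon)}$, and so
$$v^{-s\beta}/f\le v^{-(\beta+\varepsilon)}\qquad\text{for all }\beta\ge1/3.\tag{B.1}$$

### B.1 One Level Increases Entropy

A probability measure on triples is *$\beta$-spread* if, for every nonempty $J\subseteq\{1,2,3\}$, each atom of its marginal on the coordinates $J$ has mass at most $v^{-\beta|J|}$.

For $\beta<1$, let $\mathcal S_\beta$ be the set of $\beta$-spread probability measures on $[v]^3$ that are supported on triples of distinct symbols. This set is compact, and it is nonempty for large $v$. For $\beta\ge1$, let $\mathcal S_\beta=\{U\}$, where $U$ is uniform on $[v]^3$. Distances to these sets are measured in $\ell_1$.

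Given $c^0$ and a table, define a linear map $T$ from signed measures on triples of patches to signed measures on $[v]^3$ by
$$(T\sigma)(a_1,a_2,a_3)=f^{-3}\,\sigma\big\{(c^1,c^2,c^3):c^0,c^1,c^2,c^3\text{ are distinct and }\mathrm{par}(c^k)=a_k\text{ for all }k\big\}.$$
By (A.1), every fixed signed measure $\sigma$ satisfies
$$\mathbb E^0\|T\sigma\|\le\|\sigma\|.\tag{B.2}$$

**Lemma B.1.** Fix $\beta\in[1/3,1)$ and set $\beta'=\beta+\varepsilon/2$. Let $\sigma$ be an $s\beta$-spread probability measure on triples of patches, under which the three patches are distinct with probability at least $1-2/v$. Then $\mathbb E^0\operatorname{dist}(T\sigma,\mathcal S_{\beta'})=o(1)$, uniformly in $\sigma$ and $c^0$.

*Proof.* Let $\tau=T\sigma$. Let $\sigma'$ be the restriction of $\sigma$ to triples for which $c^0,c^1,c^2,c^3$ are distinct. Its mass is at least $1-2/v-3v^{-s\beta}$, so (A.1) gives $\mathbb E^0\|\tau\|=1-o(1)$.

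For $J\subseteq\{1,2,3\}$, let $\tau_J$ be the marginal of $\tau$ on $J$, and put $Q_J=\sum_{a_J}\tau_J(a_J)^2$. In particular, $Q_\emptyset=\|\tau\|^2$. Expanding the square gives
$$Q_J=f^{-6}\sum_{c,e}\sigma'(c)\sigma'(e)\,\mathbf 1\big[\text{all patches of }c,e\text{ are valid, and }\mathrm{par}(c^k)=\mathrm{par}(e^k)\text{ for }k\in J\big].$$

For a pair of triples $(c,e)$, let $I=\{k:e^k\in\{c^1,c^2,c^3\}\}$. The patches $c^1,c^2,c^3$ and $e^k$ for $k\notin I$ are $6-|I|$ distinct patches, all different from $c^0$. At most $v^{6-|I|-|J\setminus I|}$ assignments of parents to them are compatible with the indicator. By (A.2), the indicator has expectation at most $(1+o(1))f^{6-|I|}v^{-|J\setminus I|}$.

For fixed $c$, the triples $e$ that give a particular nonempty $I$ have total mass at most $27v^{-s\beta|I|}$, because $\sigma$ is $s\beta$-spread. Using (B.1), we obtain
$$\mathbb E^0Q_J\le(1+o(1))\,v^{-|J|}+O\Big(\sum_{I\ne\emptyset}v^{-(\beta+\varepsilon)|I|-|J\setminus I|}\Big).\tag{B.3}$$
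For $J=\emptyset$, this gives $\mathbb E^0\|\tau\|^2\le1+o(1)$. Hence $\mathbb E^0\big|\|\tau\|-1\big|=o(1)$.

*Case $\beta'\ge1$.* Here $\beta+\varepsilon>1$, so (B.3) gives $v^3\,\mathbb E^0Q_{\{1,2,3\}}\le1+o(1)$. By Cauchy–Schwarz,
$$\mathbb E^0\|\tau-U\|^2\le\mathbb E^0\big[v^3Q_{\{1,2,3\}}-2\|\tau\|+1\big]=o(1).$$

*Case $\beta'<1$.* Let $\beta''=\min(1,\beta+\varepsilon)$, which exceeds $\beta'$. Since $|I|+|J\setminus I|\ge|J|$, (B.3) gives $\mathbb E^0Q_J=O(v^{-\beta''|J|})$.

Delete from $\tau$ every triple $a$ with $\tau_J(a_J)>\frac12v^{-\beta'|J|}$ for some nonempty $J$. The deleted mass is at most $\sum_{J\neq\emptyset}2v^{\beta'|J|}Q_J$, which has expectation $o(1)$. Also delete the triples with a repeated symbol. There are at most $3v^2$ of these, so their expected mass is $O(1/v)$ by (A.2).

The remaining measure $\tau'$ satisfies $\mathbb E^0\|\tau-\tau'\|=o(1)$ and $\mathbb E^0\big|\|\tau'\|-1\big|=o(1)$. If $\|\tau'\|\ge1/2$, then $\tau'/\|\tau'\|$ belongs to $\mathcal S_{\beta'}$. The opposite event has probability $o(1)$, and on it $\operatorname{dist}(\tau',\mathcal S_{\beta'})\le2$. The lemma follows. ∎

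### B.2 Most Tuples Can Be Split

In every group of $s$ sibling leaves, give the first $\lfloor s/2\rfloor$ leaves type $1$ and the others type $2$. Let $W_h$ be the uniform distribution on the squares of length $s^h$ in which each coordinate of type $i$ depends only on $\omega_i$. All these squares are split.

Call a square *proper* if its four strings are valid and, at every internal node, the four patches of children are distinct. Define the measure
$$\Lambda_h=f^{-4n_h}\,\mathbf 1[\text{proper}]\;W_h.$$
Fix a corner $\omega$ and an order of the other three corners. For a valid string $x$, define a measure on $[v]^3$ by
$$\kappa_h^x(a)=\frac{\Lambda_h\{x^\omega=x,\text{ and the other three roots are }a\}}{\bar P_h(x)}.$$

For $h=1$, the definitions give $\kappa_1^x=T\sigma^x$. Here $c^0=x$, and $\sigma^x$ is the conditional law under $W_1$ of the other three corners, given $x^\omega=x$.

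For $h\ge2$, the measure $\Lambda_h$ equals $\Lambda_{h-1}^{\otimes s}$ multiplied by $f^{-4}$ and by the indicator that the four top patches are valid and distinct. Dividing by the factorization of $\bar P_h$ in Appendix A gives
$$\kappa_h^x=T\big(\kappa_{h-1}^{x_1}\otimes\dots\otimes\kappa_{h-1}^{x_s}\big),\tag{B.4}$$
where $s$ triples of symbols are read as one triple of patches.

Put $\beta_h=1/3+h\varepsilon/2$. Let $H=\lceil4/(3\varepsilon)\rceil$, which is the first $h$ with $\beta_h\ge1$. Define
$$E_h=\mathbb E_{x\sim\bar P_h}\operatorname{dist}(\kappa_h^x,\mathcal S_{\beta_h}).$$
This is a function of the lowest $h$ tables.

**Lemma B.2.** For $1\le h\le H$, we have $E_h\to0$ in probability.

*Proof.* Let $h=1$. Under $\sigma^x$, the corner opposite to $\omega$ is a uniform patch $x'$. Each of the two adjacent corners agrees with $x'$ on one type and with $x$ on the other. Each single corner therefore has atoms of mass at most $v^{-\lfloor s/2\rfloor}\le v^{-s/3}$. Any two of the three corners determine $x'$, so their atoms have mass at most $v^{-s}$. Thus $\sigma^x$ is $(s/3)$-spread. The corners are distinct unless $x'$ agrees with $x$ on all coordinates of one type, which has probability at most $2/v$. Lemma B.1 and (A.3) give $\mathbb E\,E_1=o(1)$.

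Now let $h\ge2$ and fix the lower tables. For each valid $x_i$, let $\nu^{x_i}\in\mathcal S_{\beta_{h-1}}$ be closest to $\kappa_{h-1}^{x_i}$. The product $\bigotimes_i\nu^{x_i}$ is $s\beta_{h-1}$-spread and is supported on triples of distinct patches, so Lemma B.1 applies to it. Moreover,
$$\Big\|\bigotimes_i\kappa_{h-1}^{x_i}-\bigotimes_i\nu^{x_i}\Big\|\le\prod_i\big(1+\|\kappa_{h-1}^{x_i}-\nu^{x_i}\|\big)-1.$$
The strings $x_i$ are independent on the right side of (A.3). Combining (A.3), (B.2), (B.4) and Lemma B.1 therefore gives
$$\mathbb E[E_h\mid R_1,\dots,R_{h-1}]\le(1+E_{h-1})^s-1+o(1).$$
The right side tends to zero in probability. By the conditional Markov inequality, so does $E_h$. ∎

Consider the block formed by the lowest $H$ tables. For a tuple $M$, let $\phi(M)$ be the smallest probability of not being split, over all couplings of the four laws $P_{M_\omega}$. Let $\bar\phi$ be the average of $\phi(M)$ over all $v^4$ tuples.

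**Lemma B.3.** We have $\bar\phi\to0$ in probability.

*Proof.* In this proof, $o(1)$ denotes a function of the tables that tends to zero in probability. Since $\mathcal S_{\beta_H}=\{U\}$, Lemma B.2 says that the image of $\Lambda_H$ under the map to ($x^\omega$, the other three roots) is within $o(1)$ of $\bar P_H\otimes U$. This holds for each of the four corners $\omega$. In particular, $\|\Lambda_H\|=1+o(1)$.

Draw $(X^\omega)$ from $\Lambda_H/\|\Lambda_H\|$, and let $M$ be its tuple of roots. For each $\omega$, the law of $(M,X^\omega)$ is within $o(1)$ of the law in which $M$ is uniform and $X^\omega\sim P_{M_\omega}$. In particular, $M$ is within $o(1)$ of uniform. It follows that
$$v^{-4}\sum_M\sum_\omega\mathrm{TV}\big(\mathrm{law}(X^\omega\mid M),\,P_{M_\omega}\big)=o(1).$$
For tuples $M$ of probability zero, we take the conditional law to be any law on split squares.

Given $M$, draw a square from its conditional law. Then use a maximal coupling to replace each $X^\omega$ by a string with law exactly $P_{M_\omega}$. The result is split unless one of the four strings changes. Hence $\phi(M)$ is at most the inner sum above. ∎

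### B.3 All Tuples Can Be Split

*Proof of Proposition 3.2.* Fix the lowest $H$ tables, and put an independent table $R$ on top of them. The block now has height $r=H+1$.

Given $M$, draw four independent uniform indices $j_\omega\in[m]$. Child $i$ receives the tuple $(R(M_\omega,j_\omega)_i)_\omega$. Below each child, independently use the best coupling for its tuple. The resulting square has the required marginals, and it fails to be split with probability at most
$$Y_M=m^{-4}\sum_{(j_\omega)}\ \sum_{i=1}^s\phi\big((R(M_\omega,j_\omega)_i)_\omega\big).$$

The four pairs $(M_\omega,j_\omega)$ are distinct for all but a $6/m$ fraction of the choices of indices. When they are distinct, their images under $R$ are within total variation $6/v^s$ of four independent uniform patches. Therefore
$$\mathbb E_R\,Y_M\le s\,(\bar\phi+6/m+6/v^s).$$

The variable $Y_M$ depends on at most $4m$ entries of $R$, and changing one entry changes it by at most $4s/m$. Reveal these entries one at a time. The completions of two possible values of the next entry can be coupled by transposing those two patches, which alters at most two entries. The Doob martingale thus has differences bounded by $8s/m$. Azuma's inequality gives
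$$\Pr\big[Y_M>\mathbb E_R\,Y_M+m^{-1/4}\big]\le\exp\big(-\sqrt m/(512s^2)\big).$$
Since $m\ge v^{2/3}$, we can take a union bound over all $v^4$ tuples. Together with Lemma B.3, this shows that $\max_MY_M\to0$ in probability, which proves the proposition. ∎

## Appendix C. No Embedding Below Rate 2/3

We prove Theorem 3.3. For a valid string $x$ of any height, let $S(x)$ be the set of root tuples of the split squares that consist of four valid strings and have $x^{00}=x$.

Call a tuple *trivial* if it depends only on $\omega_1$ or only on $\omega_2$. Call $x$ *tame* if $S(x)$ contains at most $v$ nontrivial tuples and each of them has four distinct entries. There are at most $2v$ trivial tuples with a given entry $M_{00}$, so a tame string has $|S(x)|\le3v$. Single tokens are tame.

**Lemma C.1.** Fix the lower tables and tame strings $x_1,\dots,x_s$, and let $c^0$ be the patch of their roots. Then
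$$\Pr\nolimits^0\big[(x_1,\dots,x_s)\text{ is not tame}\big]\le7\cdot3^s\,v^{s-1}f^3.$$

*Proof.* Every element of $S(x_1,\dots,x_s)$ arises from a choice of tuples $M^i\in S(x_i)$. There are at most $(3v)^s$ choices, and they do not depend on the top table. Each choice gives four patches $c^\omega=(M^1_\omega,\dots,M^s_\omega)$ with $c^{00}=c^0$.

Suppose that the parents of these patches form a nontrivial tuple. Then either some $M^i$ is nontrivial, or one $M^i$ is a nonconstant function of $\omega_1$ and another is a nonconstant function of $\omega_2$. In both cases the four patches are distinct. In the first case this uses the tameness of $x_i$.

By (A.1), four such patches are all valid with probability at most $f^3$. Given that they are valid, two of them share a parent with probability at most $6(m-1)/(vm-1)\le6/v$. By Markov's inequality, more than $v$ nontrivial tuples occur with probability at most $(3v)^sf^3/v$. A nontrivial tuple with a repeated entry occurs with probability at most $6(3v)^sf^3/v$. Adding the two bounds proves the lemma. ∎

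*Proof of Theorem 3.3.* Draw the grammar and then $X\sim\mu_0$. If $X$ is not tame, then some internal node has a substring that is not tame while all of its children have tame substrings.

Fix an internal node. Its symbol is independent of the tables that expand it and its descendants. The probability of the event just described is the same for every value of this symbol, because relabeling the parents in a table preserves both its law and tameness. We may therefore take the symbol to be uniform and apply (A.3) and Lemma C.1.

There are fewer than $d$ internal nodes, and $v^{s-1}f^3=v^{(s-1)(3\rho-2)}$. Hence
$$\mathbb E\,\mu_0\{x\text{ is not tame}\}\le7\cdot3^s\,d\,v^{-3\varepsilon(s-1)}.$$

Suppose that a grammar $\frac18$-embeds AND, and let $\pi$ be the random projection for $a_0=0$ and $a_1=1$. The square $(\pi(\omega))_\omega$ is always split. With probability at least $1/2$, its four strings are valid and have roots $(0,0,0,1)$. This tuple is nontrivial and has a repeated entry, so in that case $\pi(00)$ is valid and not tame. It follows that $\mu_0\{x\text{ is not tame}\}\ge1/2-1/8=3/8$. Markov's inequality completes the proof, since $7\cdot\frac83<19$. ∎

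## Appendix D. Construction of a Perfectly Splitting Block

We prove Proposition 4.1. Let
$$k_0=\lceil\log_2v\rceil,\qquad k_1=\lceil\log_2m\rceil,\qquad n=\lceil(k_0+k_1)/s\rceil.$$
Since $\rho\le3/4$ and $s\ge2$, we have $2^n\le4v^{7/8}$. Choose $v_1$ so that $181^2\cdot2^n\le v$ for all $v\ge v_1$.

We define some of the tables only on a subset of the parent symbols. Any such partial injection extends to a table, because $vm\le v^s$.

**Step 1: isolating one bit.** Define a table $\Delta$ as follows. Write $a$ in $k_0$ bits, least significant first, append the $k_1$ bits of $j$, and pad with zeros to length $sn$. Counting positions from zero, send the bit in position $t$ to child $1+(t\bmod s)$, as its bit in position $\lfloor t/s\rfloor$. This map is injective, and every child is smaller than $2^n$.

Start from any tuple $M$, and at each node use the same uniform index $j$ at all four corners. If the four symbols at a node agree outside their lowest $k$ bits, then the four symbols at each child agree outside their lowest $\lceil k/s\rceil$ bits. After $\lceil\log_sk_0\rceil$ copies of $\Delta$, every node therefore holds symbols of the form
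$$2x+b_\omega<2^n,\qquad b_\omega\in\{0,1\},$$
where $x$ does not depend on $\omega$. We now treat each of these nodes independently.

**Step 2: drawing a seed.** We need a uniform *seed* from a set that is partitioned into *cells*, each identified with $\mathbb Z_k^3$ for some $2\le k\le181$.

If $m\ge182$, then $m$ is a nonnegative integer combination of $8$ and $27$. Partition $[m]$ accordingly into copies of $\mathbb Z_2^3$ and $\mathbb Z_3^3$. The seed is the index $j$ used in the final table.

If $m\le181$, insert two copies of the table $(a,j)\mapsto(am+j,0,\dots,0)$, defined for $a<2^nm$. Its values lie in $[v]^s$ because $2^nm^2\le v$. The leftmost grandchild now stores $2x+b$ together with two indices $j_1,j_2$. The seed is $(j_1,j_2,j)\in\mathbb Z_m^3$, where $j$ is that node's index in the final table, and there is a single cell. The symbols of the nodes off this leftmost path do not depend on $b$ or on the seed. We use common indices at those nodes, so their descendants do not depend on $\omega$.

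**Step 3: the final table.** In both cases, the parent symbol and the index together specify $x$, $b$ and the seed, and conversely. Let $i\in[m]$ be the number of the seed's cell, and let $(u,w,y)\in\mathbb Z_k^3$ be its position in the cell. Set
$$y'=b-uw-y\in\mathbb Z_k,\qquad(t_1,\dots,t_s)=\Delta(x,i).$$
The final table outputs the patch
$$\big((t_1,u,y),\ (t_2,w,y'),\ t_3,\ \dots,\ t_s\big).$$
Here the triples are encoded by a fixed injection $[2^n]\times[181]^2\to[v]$.

This map is injective. The values $t_1,\dots,t_s$ determine $x$ and $i$, and hence $k$. The remaining values then determine the seed and the bit $b=uw+y+y'$.

**Step 4: the coupling.** We use the affine randomized encoding of a product (Applebaum et al., 2011). Write
$$b_\omega=c_0+c_1\omega_1+c_2\omega_2+c_3\omega_1\omega_2$$
with integer coefficients. Choose one cell for all four corners, with probability proportional to its size. Draw independent uniform $\lambda_1,\lambda_2,\lambda_3\in\mathbb Z_k$. At corner $\omega$, use the seed
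$$u=c_3\omega_1+\lambda_1,\qquad w=\omega_2+\lambda_2,\qquad y=c_0+(c_1-\lambda_2c_3)\,\omega_1+\lambda_3.$$

For each fixed $\omega$, the map $(\lambda_1,\lambda_2,\lambda_3)\mapsto(u,w,y)$ is a bijection. The seed is therefore uniform, whatever happened in Step 1, and each corner has the correct law. Substituting into the definition of $y'$ gives
$$y'=(c_2-\lambda_1)\,\omega_2-\lambda_1\lambda_2-\lambda_3.$$

The first child thus depends only on $\omega_1$, the second depends only on $\omega_2$, and the others do not depend on $\omega$. The square is split with probability one, so the block is $0$-splitting. ∎
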